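# The minimal noise for Langevin dynamics in a wiggly potential

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Langevin dynamics on $\mathbb R^d$ with noise $c$, started at a point $x$, in a smooth potential $V$ with Hessian bounded by $L$. We add a smooth perturbation of oscillation at most $\delta$, whose gradient may be arbitrarily large. The law at time $T$ then changes in total variation by at most $Ce^{CLT}(\delta/c)(d+T|\nabla V(x)|^2/c)^{1/4}$, with $C$ universal. For $LT$ below a universal constant, the resulting threshold is sharp for every $V$. It is $c\sim\delta^{4/5}$ at small noise from a non-critical point, and $\delta\sim c\,d^{-1/4}$ in high dimension when $|\nabla V(x)|^2=O(cd)$. In fixed dimension we also determine all curves that arise as zero-noise limits when $\delta/c$ has a finite limit.

## 1. Introduction

Langevin dynamics is the basic continuous-time method for sampling from $e^{-V/c}dx$, and its law is a gradient flow in the Wasserstein space [2]. Often the available potential is $V+U$, where $U$ is small but oscillates quickly, for instance $U(y)=\delta\sin(y_1/\varepsilon)$ with $\varepsilon\ll\delta$. Such a perturbation creates local minima that stop the deterministic flow.

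Bobrin [1] studies this situation at fixed noise $c$, where uniform convergence of the potentials gives convergence in law. He asks how small the noise may be, compared with the perturbation, before the limit is affected. We answer this question for potentials with bounded Hessian, with no structural assumption on $U$. There are two thresholds.

- The *trajectory* follows the gradient flow of $V$, for all perturbations of size $\delta$, exactly when $c\gg\delta$. For $c\sim\delta$ we find all the possible limit curves.
- The *law* is preserved in total variation, for all such perturbations, exactly when $c\gg\delta^{4/5}$.

Both statements concern a fixed dimension and a non-critical starting point. The second comes from a non-asymptotic estimate, which also identifies $d^{-1/4}$ as the critical size of $\delta/c$ in high dimension.

At fixed noise and dimension, the stability of symmetric diffusions with rough coefficients is classical [3]. The closest quantitative result is that of Chen, Qian, Hu and Zheng [4], who bound the difference of two uniformly elliptic heat kernels by a distance between the coefficients. For periodic or locally periodic perturbations, small-noise limits and fluctuations are studied in [5, 6], and homogenization of the gradient structure in [7]. The noiseless problem is treated in [8]. Hitting-time bounds that are stable under uniform perturbations appear in [9], while [10, 11] measure the error on the drift. To our knowledge, these works contain neither the exponents $4/5$ and $1/4$ nor a description of the limits over all perturbations.

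Several tools are borrowed. Lemma 3.1 is the argument of Holley and Stroock [12], and Lemma 4.1(a) adapts Nash's entropy and moment bound [13]. The mobility of a laminate goes back to Lifson and Jackson [14]. The ball in Section 7 is the analogue of the set of possible mean fluxes in a mixture of conductors, see [15].

## 2. Main results

Let $V:\mathbb R^d\to\mathbb R$ be smooth, with $\|\nabla^2V\|_{\rm op}\le L$ for some $L>0$. Let $\mathcal U_\delta$ be the set of smooth functions $U$ with bounded gradient and $0\le U\le\delta$. No estimate below depends on the size of $\nabla U$. Consider

$$dX^U_t=-\nabla(V+U)(X^U_t)\,dt+\sqrt{2c}\,dW_t,\qquad X_0^U=x .$$

Write $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$, and set

$$\mathcal E=\sup_{U\in\mathcal U_\delta}\|\mathrm{Law}(X_T^U)-\mathrm{Law}(X_T^0)\|,\qquad \eta=\frac\delta c,\qquad D=d+\frac{T|\nabla V(x)|^2}{c},\qquad \theta=\eta D^{1/4}.$$

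**Theorem 2.1.** *There are universal constants $C,\alpha_0>0$ such that, for all $d,V,x$ and all $c,\delta,T>0$:*

*(i) $\mathcal E\le Ce^{CLT}\theta$.*

*(ii) If $LT\le\alpha_0$ and $\delta\le c$, then*
$$\mathcal E\ge\frac{\theta^2}{\theta^2+C}-\frac{C}{\theta^2\sqrt D}.$$

**Corollary 2.2.** *(a) Fix $d$, $V$ and $x$ with $\nabla V(x)\ne0$, and let $c,\delta\to0$. Then $\mathcal E\to0$ for every $T>0$ if and only if $c/\delta^{4/5}\to\infty$. If $c/\delta^{4/5}\to0$, then $\mathcal E\to1$ for every $T\le\alpha_0/L$.*

*(b) Fix $c$, $L$ and $T\le\alpha_0/L$. Let $d\to\infty$, with any potentials and starting points such that $|\nabla V(x)|^2=O(d)$. Then $\mathcal E\to0$ if and only if $\delta d^{1/4}\to0$. If $\delta d^{1/4}\to\infty$, then $\mathcal E\to1$.*

Part (b) includes Brownian motion, $V=0$. The theorem locates the threshold, but it does not give the exact order of $\mathcal E$ for small $\theta$.

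The second result concerns noise comparable to the perturbation. Put $\kappa_\lambda=\cosh^{-2}(\lambda/2)$. Let $\mathcal S_\lambda$ be the set of absolutely continuous curves $y:[0,T]\to\mathbb R^d$ with $y_0=x$ and

$$V(y_s)\ge V(y_t)+\frac1{1+\kappa_\lambda}\int_s^t\big(|\dot y_u|^2+\kappa_\lambda|\nabla V(y_u)|^2\big)\,du\qquad\text{for all }s\le t. \tag{2.1}$$

For $\lambda=0$ this is the energy-dissipation inequality that defines the gradient flow.

**Theorem 2.3.** *Fix $d,V,x,T$. Let $c_n\to0$ and $\delta_n/c_n\to\lambda\in[0,\infty)$. Equip curves with the uniform distance.*

*(i) For any $U_n\in\mathcal U_{\delta_n}$, the distance from $X^{U_n}$ to $\mathcal S_\lambda$ tends to $0$ in probability.*

*(ii) For every $y\in\mathcal S_\lambda$ there are $U_n\in\mathcal U_{\delta_n}$ such that $X^{U_n}\to y$ in probability.*

Thus bounded $\delta/c$ never traps the process. Every limit satisfies $\frac d{dt}V(y_t)\le-\kappa_\lambda|\nabla V(y_t)|^2$, and the constant is optimal. If $\nabla V(x)\neq0$, the gradient flow is the limit for all perturbations exactly when $\delta/c\to0$.

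The parameter $\theta$ has a simple meaning. A finely layered perturbation reduces the mobility across the layers by a fraction of order $\eta^2$. The process travels a distance of order $\sqrt{cTD}$, while a 1-Lipschitz observable fluctuates only by $\sqrt{cT}$. The delay therefore becomes visible when $\eta^2\sqrt D\gtrsim1$.

The difficulty is to show that no perturbation is visible earlier. A direct energy estimate (Lemma 4.3) gives only $\eta\sqrt D$, which would require $c\gg\delta^{2/3}$. We gain the factor $D^{1/4}$ by showing that the perturbed density, multiplied by $e^{U/c}$, is much more regular along a single vector field than its full Fisher information suggests (Lemma 5.1).

## 3. Information-theoretic estimates

Replacing $X,V,U$ by $X/\sqrt c$, $V(\sqrt c\,\cdot)/c$, $U(\sqrt c\,\cdot)/c$ preserves $L$, $\eta$ and $D$. So we take $c=1$ and $0\le U\le\eta$, and write $F=|\nabla V(x)|$.

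In Sections 3–5 we also assume that $V$ and $U$ have compact support. The Appendix explains this reduction and lists the standard inequalities (A.1)–(A.3).

Let $\gamma_t$ be the centred Gaussian density with covariance $2t\,\mathrm{Id}$. A probability density is *regular* if it equals $\gamma_s(\cdot-x)e^\phi$ for some $s>0$ and $\phi\in C_b^\infty$. For matrices, $|\cdot|$ is the Hilbert–Schmidt norm.

We assume $\eta\le1$, and $C$ denotes universal constants. Lemmas 3.1 and 4.1 hold for any $\eta$, with constants depending only on an upper bound for $\eta$.

### 3.1. Relative entropy

Write $H(q|p)=\int q\log(q/p)$. To a probability density $q$ we associate

$$r=e^Uq,\qquad m=\int r\in[1,e^\eta],\qquad \nu=r/m .$$

Note that $\|q-\nu\|\le\eta$.

**Lemma 3.1.** *For every positive probability density $p$,*
$$H(q|p)\le\int q\log\frac rp\le C\big(1+H(\nu|p)\big).$$

*Proof.* The first inequality follows from $r\ge q$. With $\varphi(w)=w\log w-w+1\ge0$,

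$$\int q\log\frac rp=\int e^{-U}p\,\varphi(r/p)+1-\int e^{-U}p\le\int p\,\varphi(r/p)+1=mH(\nu|p)+\varphi(m)+1.\qquad\square$$

### 3.2. Fisher information

The unperturbed and perturbed Fisher informations are

$$I(\mu)=\int\mu\,|\nabla\log\mu+\nabla V|^2,\qquad I^U(q)=\int q|\zeta|^2,\qquad \zeta=\nabla\log r+\nabla V .$$

In particular $I(\nu)\le e^\eta I^U(q)$. The next lemma is a weighted form of Bochner's identity.

**Lemma 3.2.** *Let $q$ be regular. Let $p>0$ be smooth, with $\nabla\log p$ and $\nabla^2\log p$ of polynomial growth and $\nabla^2\log p\ge-K$, where $K\ge0$. Put $\omega=\nabla\log(r/p)$. For every vector field $\xi\in C_b^\infty$,*

$$\int|\operatorname{div}(r\xi)|\le C\sup|\nabla\xi|+C\Big(K+\int r|\omega|^2\Big)^{1/2}\sup|\xi| .$$

*Proof.* Let $h=\operatorname{div}(r\xi)/r$. Two integrations by parts give

$$\int rh^2=\int r\big[\operatorname{tr}((\nabla\xi)^2)-\nabla^2\log r\,(\xi,\xi)\big].$$

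Write $\nabla^2\log r=\nabla^2\log p+\nabla\omega$. A further integration by parts gives

$$-\int r\,\nabla\omega(\xi,\xi)=\int r\big[(\omega\cdot\xi)h+\omega\cdot(\xi\cdot\nabla)\xi\big]\le\int r\big[\tfrac12h^2+|\omega|^2|\xi|^2+\tfrac12|\nabla\xi|^2\big].$$

Hence $\int rh^2\le\int r\,[3|\nabla\xi|^2+2K|\xi|^2+2|\omega|^2|\xi|^2]$. Conclude by Cauchy–Schwarz. $\square$

## 4. Langevin dynamics and entropy dissipation

Let $\mathcal L=\Delta-\nabla V\cdot\nabla$ and $\mathcal L^U=\mathcal L-\nabla U\cdot\nabla$, with semigroups $P_t$ and $P_t^U$. The initial law $\mu$ is either $\delta_x$ or regular. Then $q_t=\mu P_t^U$ is regular for $t>0$ and solves

$$\partial_tq_t=\operatorname{div}(q_t\zeta_t).$$

We write $\mathcal I(t)=I^U(q_t)$.

**Lemma 4.1.** *Let $Lt\le1/24$.*

*(a) If $\mu=\delta_x$, then each of*
$$\mathcal N(t):=\int q_t\log\frac{r_t}{\gamma_t(\cdot-x)},\qquad\int_{t/2}^t\mathcal I(s)\,ds,\qquad\frac1t\int q_t|y-x|^2\,dy$$
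*is at most $C(d+tF^2)$.*

*(b) If $\mu$ is regular, then $\int_0^t\mathcal I(s)\,ds\le C(1+tI(\mu))$.*

*Proof.* (a) Take $x=0$. Put $A=\nabla\log r_t$, $B=y/2t$ and $\mathcal G=\int q_t(|A|^2+|B|^2)$. Since $\partial_t\log\gamma_t=|B|^2-d/2t$,

$$\mathcal N'=\frac d{2t}-\int q_t\big(|A|^2+A\cdot B+|B|^2\big)-\int q_t\nabla V\cdot(A+B).$$

The first integral is at least $\mathcal G/2$. As $|\nabla V|\le F+2Lt|B|$, the second has modulus at most $4F^2+(\frac18+3Lt)\mathcal G$. Thus

$$\mathcal N'\le\frac d{2t}+4F^2-\frac14\mathcal G. \tag{4.1}$$

The Gaussian logarithmic Sobolev inequality gives $H(\nu_t|\gamma_t)\le t\int\nu_t|A+B|^2$. So $0\le\mathcal N\le C(1+t\mathcal G)$ by Lemma 3.1. Consequently $t\mathcal N'\le C(d+tF^2)-\beta\mathcal N$ for a constant $\beta>0$. The function $\mathcal N$ is bounded near $0$ (see the Appendix). Integrating $(t^\beta\mathcal N)'$ proves the first bound.

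For the second, integrate (4.1) over $[t/2,t]$ and use $\mathcal I\le3(\mathcal G+F^2)$. For the third, the derivative of $(\int q_t|y|^2)^{1/2}$ is at most $\sqrt{\mathcal I(t)}$. Apply the second bound on the intervals $[2^{-k-1}t,2^{-k}t]$ and sum.

(b) Let $J=\int_0^t\mathcal I$ and $\mathcal F(q)=\int q(\log q+V)$. The derivative of $\mathcal F(q_t)+\int Uq_t$ is $-\mathcal I$. The continuity equation gives $W_2(\mu,q_t)^2\le tJ$ [18]. By (A.3),

$$J\le\eta+\mathcal F(\mu)-\mathcal F(q_t)\le\eta+\sqrt{tJ\,I(\mu)}+\tfrac12LtJ,$$

and the claim follows. $\square$

**Lemma 4.2.** *If $Lt\le1$, $f\in C_b^\infty$ and $|f|\le1$, then $|\nabla P_tf|\le Ct^{-1/2}$ and $|\nabla^2P_tf|\le Ct^{-1}$.*

*Proof.* The first bound follows from (A.1). Summing (A.1) over components also gives $|\nabla P_s\xi|\le Cs^{-1/2}\sup|\xi|$ for vector fields. The field $\xi_t=\nabla P_tf$ solves $\partial_t\xi=\mathcal L\xi-\nabla^2V\,\xi$, so

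$$\xi_t=P_{t/2}\xi_{t/2}-\int_0^{t/2}P_s(\nabla^2V\,\xi_{t-s})\,ds .$$

Hence $|\nabla\xi_t|\le C/t+CL$. $\square$

The following estimate will be used only on short time intervals.

**Lemma 4.3.** *If $\mu$ is regular and $L\sigma\le1$, then*
$$\|\mu P_\sigma^U-\mu P_\sigma\|\le C\eta\big(1+\sqrt{\sigma I(\mu)}\big).$$

*Proof.* We may assume that $\epsilon:=\eta\sqrt{\sigma I(\mu)}\le1$. Let $p_s=\mu P_s$, $\zeta^0_s=\nabla\log p_s+\nabla V$ and $a=e^{-U}$. By (A.2), $I(p_s)\le CI(\mu)$. Moreover $\int f\,\partial_sp_s=-\int\mu\,\zeta_0^0\cdot\nabla P_sf$, so Lemma 4.2 gives $\int|\partial_sp_s|\le C\sqrt{I(\mu)/s}$.

For smooth bounded $\phi(s,y)$ with bounded derivatives, integration by parts and $\partial_sp=\operatorname{div}(p\zeta^0)$ give

$$\frac d{ds}\int ap\phi=\int ap\,(\partial_s+\mathcal L^U)\phi+\int(a-1)\big(\phi\,\partial_sp+p\,\zeta^0\cdot\nabla\phi\big).$$

Let $G_s=P^U_{\sigma-s}f$ with $|f|\le1$, and put $J=\int_0^\sigma\!\int p|\nabla G|^2$. The choice $\phi=G^2$ gives $2e^{-1}J\le1+C\epsilon+C\epsilon\sqrt J$, hence $J\le C$. The choice $\phi=G$ then gives

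$$\Big|\int ap_\sigma f-\int a\mu\,P^U_\sigma f\Big|\le C\epsilon .$$

Removing the two factors $a$ costs at most $2\eta$. $\square$

## 5. Convergence in total variation

In this section we prove Theorem 2.1(i). The first lemma is the main step. It assumes a Fisher information of order $D$, and obtains order $\sqrt D$ for the squared derivative along one vector field.

**Lemma 5.1.** *Let $q_0$ be regular and $L\sigma\le1$. Suppose that $D\ge1$ is an upper bound for each of $\sigma\mathcal I(0)$, $\int_0^\sigma\mathcal I$ and $L\sigma d$. Then there is a function $\Psi\ge0$ with*

$$\int_0^\sigma\Psi^2\,dt\le C(\sqrt D+\eta^2D)$$

*such that, for all $t\in[0,\sigma]$ and all vector fields $\xi\in C_b^\infty$,*

$$\int|\operatorname{div}(r_t\xi)|\le C\sup|\nabla\xi|+C\,\Psi(t)\sup|\xi|. \tag{5.1}$$

*Proof.* **Step 1: a comparison density.** Put $\tau=\sigma/\sqrt D$. Let $Z$ be the unperturbed diffusion with initial law $\nu=r_0/m$. Let $\Theta$ be exponential with mean $\tau$ and let $N$ be a standard Gaussian vector, with $Z,\Theta,N$ independent. Let $p_t$ be the density of

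$$Y_t=Z_{t+\Theta}+\sqrt{2\tau}\,N,\qquad\text{that is,}\qquad p_t=\frac1\tau\int_t^\infty e^{-(s-t)/\tau}\,(\nu P_s)*\gamma_\tau\,ds .$$

Put $b_t(y)=\mathbb E[\nabla V(Z_{t+\Theta})\mid Y_t=y]$. Then

$$\partial_tp=\operatorname{div}\big(p(\nabla\log p+b)\big),\qquad\partial_tp\le\frac p\tau,\qquad\nabla^2\log p\ge-\frac1{2\tau}. \tag{5.2}$$

The first relation is the Fokker–Planck equation of $Z$, convolved with $\gamma_\tau$. The second follows by differentiating the formula for $p_t$. For the third, $\nabla^2\log p+\mathrm{Id}/2\tau$ is $(2\tau)^{-2}$ times the conditional covariance of $Z_{t+\Theta}$ given $Y_t$.

**Step 2: the initial entropy.** If $\rho_s$ solves $\partial_s\rho=\operatorname{div}(\rho(\nabla\log\rho+v))$, then

$$\frac d{ds}H(\nu|\rho_s)=\int\nu\,(\nabla\log\nu-\nabla\log\rho_s)\cdot(\nabla\log\rho_s+v)\le\frac14\int\nu|\nabla\log\nu+v|^2 .$$

Start from $\rho_0=\nu$, and use $v=\nabla V$ for a time $\Theta$ and then $v=0$ for a time $\tau$. Integration by parts gives $\int\nu|\nabla\log\nu|^2\le I(\nu)+2Ld$. Averaging over $\Theta$ and using convexity of $H$, we obtain

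$$H(\nu|p_0)\le\frac\tau2\big(I(\nu)+Ld\big)\le C\sqrt D .$$

Set $w=r/p$, $\omega=\nabla\log w$ and $\mathcal H(t)=\int q_t\log w_t$. By Lemma 3.1, $\mathcal H\ge H(q|p)\ge0$ and $\mathcal H(0)\le C\sqrt D$.

**Step 3: entropy production.** We have

$$\mathcal H'=-\int q\,\zeta\cdot\omega-\int w\,\partial_tp+\int(1-e^{-U})\,w\,\partial_tp .$$

Since $0\le1-e^{-U}\le\eta$ and $\partial_tp\le p/\tau$, the last term is at most $C/\tau$. By (5.2) and $\nabla\log p=\zeta-\omega-\nabla V$,

$$-\int w\,\partial_tp=\int r\,\omega\cdot(\zeta-\omega+b-\nabla V).$$

As $0\le r-q\le\eta r$, Young's inequality yields

$$\mathcal H'\le-\frac12\int r|\omega|^2+C\eta^2\mathcal I+C\int q|b-\nabla V|^2+\frac C\tau .$$

Let $\phi(y)=\frac14\mathbb E[|N|^2\mid Y_t=y]$. Then $|b-\nabla V|^2\le8\tau L^2\phi$, and Jensen's inequality gives $\int e^\phi p\le\mathbb Ee^{|N|^2/4}=2^{d/2}$. The variational formula for the entropy gives

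$$\int q\phi\le H(q|p)+\log\int e^\phi p\le\mathcal H+d .$$

Therefore

$$\mathcal H'+\frac12\int r|\omega|^2\le C\Big(\eta^2\mathcal I+\tau L^2(\mathcal H+d)+\frac1\tau\Big).$$

We have $\sigma\tau L^2\le1$, $\sigma\tau L^2d\le\sqrt D$ and $\sigma/\tau=\sqrt D$. By Gronwall's lemma,

$$\int_0^\sigma\!\!\int r|\omega|^2\le C(\sqrt D+\eta^2D).$$

Lemma 3.2 now gives (5.1) with $\Psi^2=1/\tau+\int r|\omega|^2$. $\square$

**Lemma 5.2.** *Let $\mu$ be $\delta_x$ or regular, and let $LT\le1$. Suppose that $D\ge1+LTd$ and that $\int_{t/2}^t\mathcal I\le D$ for all $t\le T$. Then there is $T'\in[T/2,T]$ such that*
$$\|\mu P^U_{T'}-\mu P_{T'}\|\le C\eta D^{1/4}.$$

*Proof.* We may assume $\eta D^{1/4}\le1$. For $t=2^{-k}T$, choose $s\in[t/4,t/2]$ with $\mathcal I(s)\le4D/t$. Apply Lemma 5.1 on $[s,t]$, with $3D$ in place of $D$. It gives (5.1) on $(t/2,t]$, with $\int_{t/2}^t\Psi\le C\sqrt t\,D^{1/4}$. Summing over $k\ge0$, we obtain (5.1) on $(0,T]$ with

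$$\int_0^T\Psi\le C\sqrt T\,D^{1/4}. \tag{5.3}$$

Fix $t\in[T/2,T]$ and $f\in C_b^\infty$ with $|f|\le1$. For $g_s=P_{t-s}f$,

$$\frac d{ds}\int q_sg_s=-\int q_s\nabla U\cdot\nabla g_s=\int(1-e^{-U})\operatorname{div}(r_s\nabla g_s).$$

Put $h=T/(4D)$ and integrate over $[0,t-h]$. By (5.1) and Lemma 4.2,

$$\|q_{t-h}P_h-\mu P_t\|\le C\eta\Big(\log(4D)+\int_0^t\frac{\Psi(s)}{\sqrt{t-s}}\,ds\Big).$$

For the remaining time we apply Lemma 4.3 to $\nu_{t-h}$, which is within $\eta$ of $q_{t-h}$. This gives

$$\|q_t-q_{t-h}P_h\|\le C\eta\big(1+\sqrt{h\,\mathcal I(t-h)}\big).$$

Add the two bounds and average over $t\in[T/2,T]$. The average of $h\,\mathcal I(t-h)$ is at most $1$. By Fubini's theorem and (5.3), the average of the integral involving $\Psi$ is at most $CD^{1/4}$. So some $t$ satisfies the required bound. $\square$

*Proof of Theorem 2.1(i).* The claim is trivial if $\eta>1$. Since $P^U$ contracts total variation, any times $0=t_0\le\dots\le t_n$ satisfy

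$$\|\mu P^U_{t_n}-\mu P_{t_n}\|\le\sum_{k<n}\big\|(\mu P_{t_k})P^U_{t_{k+1}-t_k}-\mu P_{t_{k+1}}\big\|. \tag{5.4}$$

We first show that, for regular $\mu$ and $L\sigma\le1/24$,

$$\|\mu P^U_\sigma-\mu P_\sigma\|\le C\eta B^{1/4},\qquad B=1+\sigma\big(I(\mu)+Ld\big). \tag{5.5}$$

Suppose that $t_k$ has been chosen with $0<\sigma-t_k\le2^{-k}\sigma$, and that $2^k<B$. By (A.2) and Lemma 4.1(b), Lemma 5.2 applies with initial law $\mu P_{t_k}$, horizon $\sigma-t_k$, and $C2^{-k}B$ in place of $D$. It provides $t_{k+1}\le\sigma$ with $\sigma-t_{k+1}\le2^{-k-1}\sigma$. The corresponding term of (5.4) is at most $C\eta(2^{-k}B)^{1/4}$.

Stop when $t_k=\sigma$ or $2^k\ge B$. In the latter case, Lemma 4.3 bounds the contribution of $[t_k,\sigma]$ by $C\eta$. Summing the geometric series proves (5.5).

Now take $\mu=\delta_x$, $n=\lceil24LT\rceil$ and $T_0=T/n$. Lemmas 4.1(a) and 5.2 give $T'\in[T_0/2,T_0]$ at which the distance is at most $C\eta D^{1/4}$. Lemma 4.1(a) with $U=0$ gives $s\le T_0/2$ with $I(\delta_xP_s)\le CD/T_0$. By (A.2),

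$$I(\delta_xP_t)\le Ce^{2LT}D/T_0\qquad\text{for }t\in[T',T].$$

Divide $[T',T]$ into at most $n$ intervals of length at most $T_0$. By (5.4) and (5.5), the distance at time $T$ is at most $C(n+1)e^{LT/2}\eta D^{1/4}$. $\square$

## 6. Laminated potentials

We keep $c=1$ and drop the assumption of compact support. For a smooth 1-periodic function $u$, put

$$k=\Big(\int_0^1e^u\int_0^1e^{-u}\Big)^{-1},\qquad\ell=\frac{e^u}{\int_0^1e^u}.$$

**Lemma 6.1.** *Let $O$ be bounded and open. Let $\psi$ be smooth near $\overline O$, with $n=\nabla\psi$ of unit length. Suppose that $U=u(\psi/\varepsilon)$ on $O$, where $\varepsilon\le1$. Let $S\le S'\le T$ be stopping times between which $X^U$ stays in $O$. Then, for $t\in[S,S']$,*

$$-\int_S^t\nabla U(X^U_s)\,ds=-(1-k)\int_S^t(n\,\mathcal L\psi)(X_s^U)\,ds+M_t,$$

*where $\mathbb E\sup|M_t|^2\le16T\sup|\ell-1|^2+C'\varepsilon^2$. The constant $C'$ depends only on $d,V,O,\psi,u,T$.*

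*Proof.* Periodic functions are evaluated at $\psi/\varepsilon$. Let $\chi$ be periodic with $\chi'=\ell-1$, so that $\chi''-u'\chi'=u'$. Since $(n\cdot\nabla)n=\frac12\nabla|n|^2=0$,

$$\mathcal L^U(\varepsilon\chi n)=\nabla U+(\ell-1)\,n\,\mathcal L\psi+O(\varepsilon),\qquad\nabla(\varepsilon\chi n)=(\ell-1)\,n\otimes n+O(\varepsilon).$$

Because $\int_0^1(\ell-k)e^{-u}=0$, there is a periodic $\chi_2$ with $\chi_2''-u'\chi_2'=\ell-k$. Then

$$\mathcal L^U(\varepsilon^2\chi_2\,n\,\mathcal L\psi)=(\ell-k)\,n\,\mathcal L\psi+O(\varepsilon),\qquad\nabla(\varepsilon^2\chi_2\,n\,\mathcal L\psi)=O(\varepsilon).$$

Apply Itô's formula to $\varepsilon\chi n-\varepsilon^2\chi_2\,n\,\mathcal L\psi$. This gives the identity, with $M_t=\sqrt2\int_S^t(\ell-1)\,n\,(n\cdot dW)$ up to an error whose supremum is $O(\varepsilon)$ in $L^2$. Doob's inequality concludes the proof. $\square$

*Proof of Theorem 2.1(ii).* Take $x=0$. Since $\theta^2\sqrt D=\eta^2D$, we may assume $D\ge4$, by enlarging $C$. Choose a unit vector $e$ with $\nabla V(0)=-Fe$, and put

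$$K=1000,\qquad\alpha_0=\frac1{80K},\qquad R=\sqrt{DT},\qquad O=B(0,10R),\qquad\psi(y)=|y+KRe| .$$

On $O$ we have $|n-e|\le1/50$, and $\mathcal L\psi=(d-1)/\psi-n\cdot\nabla V$ satisfies

$$\frac R{8KT}\le\mathcal L\psi\le\frac{2R}T. \tag{6.1}$$

The upper bound follows from $F\le R/T$ and $d\le R^2/T$. For the lower bound, $\mathcal L\psi\ge\frac{d-1}{2KR}+\frac F2-10LR$, and either $F\ge R/(2T)$ or $d-1\ge D/2$.

Take $u(s)=\frac\eta2(1+\cos2\pi s)$. Then $1-k\ge\eta^2/9$ and $|\ell-1|\le2\eta$. Let $U\in\mathcal U_\eta$ equal $u(\psi/\varepsilon)$ on $O$, with $\varepsilon$ so small that $C'\varepsilon^2\le\eta^2T$.

Drive $X^U$ and $X^0$ by the same Brownian motion. Let $S'$ be the minimum of $T$ and the exit time of $X^U$ from $O$. For $t\le S'$, Lemma 6.1 shows that $Z=X^U-X^0$ satisfies

$$Z_t=-\int_0^t\big(\nabla V(X^U)-\nabla V(X^0)\big)\,ds-(1-k)\int_0^t(n\,\mathcal L\psi)(X^U)\,ds+M_t. \tag{6.2}$$

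Let $\Omega$ be the event that

$$\sup_{t\le T}|W_t|\le2R\qquad\text{and}\qquad\sup_{t\le S'}|M_t|\le\frac{(1-k)R}{800K}.$$

The martingale $|W_t|^2-dt$ has variance $2dT^2$ at time $T$. Kolmogorov's inequality and Lemma 6.1 therefore give $\mathbb P(\Omega^c)\le C/(\eta^2D)$.

On $\Omega$, Gronwall's lemma gives $|X^0_t|\le5R$ and $|Z_t|\le4R$ for $t\le S'$. Hence $S'=T$. Put $\Lambda=(1-k)\int_0^T\mathcal L\psi(X^U_s)\,ds$. By (6.1), $\Lambda\ge(1-k)R/(8K)$, so $\sup|M|\le\Lambda/100$. Equation (6.2) gives first $\sup|Z|\le2\Lambda$, and then $|Z_T+\Lambda e|\le\Lambda/10$. Since $|\nabla\psi-e|\le1/50$ on the convex set $O$, on $\Omega$ we have

$$\psi(X_T^U)\le\psi(X^0_T)-\Delta,\qquad\Delta:=\frac{\eta^2R}{144K}.$$

Let $Y=\psi(X_T^0)$. Testing on the sets $\{\psi\le t-\Delta\}$ gives

$$\mathcal E\ge\sup_t\mathbb P(t-\Delta<Y\le t)-\mathbb P(\Omega^c).$$

By (A.1), $\operatorname{Var}Y\le\sigma^2:=3T$. We claim that the supremum is at least $\Delta/(\Delta+11\sigma)$. If $\Delta>4\sigma$, Chebyshev's inequality bounds it below by $1-4\sigma^2/\Delta^2$, which suffices. Otherwise, an interval of length $4\sigma$ has probability at least $3/4$ and is covered by at most $8\sigma/\Delta$ intervals of length $\Delta$, which also suffices. Finally $\Delta/\sigma\ge\theta^2/C$. $\square$

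*Proof of Corollary 2.2.* In both cases $D\to\infty$. The parameter $\theta$ is comparable to $\delta c^{-5/4}$ in (a) and to $\delta d^{1/4}$ in (b). Sufficiency follows from Theorem 2.1(i).

Suppose that $LT\le\alpha_0$ and $\theta\ge\theta_0>0$ along a subsequence. As $\mathcal E$ is nondecreasing in $\delta$, we may decrease $\delta$ so that $\theta=\theta_0$. Then $\delta\le c$ eventually, and Theorem 2.1(ii) gives $\liminf\mathcal E\ge\theta_0^2/(\theta_0^2+C)$. If $\theta\to\infty$, then $\theta_0$ can be taken arbitrarily large. $\square$

## 7. Convergence under critical noise

In this section constants may depend on $d$ and on an upper bound for $\eta$. For $f\in\mathbb R^d$, let

$$B_\lambda(f)=\{f-z:\ |z|^2\le(1-\kappa_\lambda)\,f\cdot z\}.$$

This is the ball having the segment $[\kappa_\lambda f,f]$ as a diameter. Expanding the square shows that (2.1) is equivalent to $\dot y\in B_\lambda(-\nabla V(y))$ almost everywhere. By convexity of the balls and the Arzelà–Ascoli theorem, $\mathcal S_\lambda$ is compact.

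**Lemma 7.1.** *Let $c=1$, let $Lt$ be below a universal constant, and put $D=d+tF^2$. Then*

$$\operatorname{dist}\Big(\frac{\mathbb E[X^U_t-x]}t,\ B_\eta(-\nabla V(x))\Big)\le C\epsilon,\qquad\epsilon^2=LD+\frac{\log(2D)}t .$$

*Proof.* By the Appendix we may assume that $V$ and $U$ have compact support. Put

$$f=-\nabla V(x),\qquad\varrho=\nabla V-\nabla V(x),\qquad z=\nabla\log r,$$

so that $\zeta=z-f+\varrho$. Let $s=t/(2D)$, and let $\langle\cdot\rangle$ denote the average with respect to $q_u(y)\,dy\,du$ over $u\in[s,t]$. Write $\bar z=\langle z\rangle$.

Since $\int\nabla r=0$, we have $\langle e^Uz\rangle=0$. Also $\big|1-\frac{2e^U}{1+e^\eta}\big|\le\tanh(\eta/2)$ pointwise. Hence

$$|\bar z|^2=\Big|\Big\langle\Big(1-\frac{2e^U}{1+e^\eta}\Big)z\Big\rangle\Big|^2\le(1-\kappa_\eta)\langle|z|^2\rangle. \tag{7.1}$$

The entropy $\mathsf S(u)=-\int q_u\log r_u$ has derivative $\int q\,\zeta\cdot z$. Therefore

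$$\langle|z|^2\rangle=f\cdot\bar z-\langle\varrho\cdot z\rangle+\frac{\mathsf S(t)-\mathsf S(s)}{t-s}. \tag{7.2}$$

Gaussians maximize entropy at given second moment, so Lemma 4.1(a) gives $\mathsf S(t)\le\frac d2\log(CtD)$. The same lemma gives

$$\mathsf S(s)\ge\frac d2\log(4\pi s)-\mathcal N(s)\ge\frac d2\log s-C,\qquad\langle|\varrho|^2\rangle\le CL^2tD .$$

Thus the last term of (7.2) is at most $C\log(2D)/t$. It follows first that $\langle|z|^2\rangle\le CD/t$, and then that $\langle|z|^2\rangle\le f\cdot\bar z+C\epsilon^2$. By (7.1), $f-\bar z$ is within $C\epsilon$ of $B_\eta(f)$.

Finally,

$$\mathbb E[X^U_t-X^U_s]=(t-s)(f-\bar z-\langle\varrho\rangle),\qquad|\mathbb E[X^U_s-x]|\le C\sqrt s .$$

So $\mathbb E[X_t^U-x]/t$ is within $C\epsilon$ of $f-\bar z$. $\square$

*Proof of Theorem 2.3.* We return to the original variables and omit the index $n$. Constants may now also depend on $V,x,T$.

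(i) Put $h=\sqrt c$ and $v(y)=\mathbb E_y[X_h-y]/h$. After rescaling, Lemmas 4.1(a) and 7.1 give, uniformly in $y$ and $t\le h$,

$$\mathbb E_y|X_t-y|^2\le Ch^2(1+|y|^2),\qquad\operatorname{dist}\big(v(y),B_\lambda(-\nabla V(y))\big)\le o(1)(1+|y|). \tag{7.3}$$

Write $X_{(j+1)h}-X_{jh}=h\,v(X_{jh})+m_{j+1}$, where the $m_j$ are martingale differences. By (7.3) and the discrete Gronwall lemma, $\mathbb E|X_{jh}|^2\le C$ for $jh\le T+h$. Doob's inequality then gives $\mathbb E\max_j|m_1+\dots+m_j|^2\le Ch$.

Fix $\rho>0$. Applying the strong Markov property at the exit time from $B(y,2\rho)$, we obtain from (7.3)

$$\mathbb P_y\Big(\sup_{t\le h}|X_t-y|\ge2\rho\Big)\le C_\rho h^2(1+|y|^2).$$

The sum of these probabilities over the $O(1/h)$ steps tends to $0$. Thus $X$ is uniformly close, in probability, to

$$\bar X_t=x+\int_0^tv(X_{h\lfloor s/h\rfloor})\,ds .$$

With probability tending to one, $\bar X$ is bounded and Lipschitz with fixed constants, by Gronwall's lemma. Its derivative is then uniformly within $o(1)$ of $B_\lambda(-\nabla V(\bar X))$. Every uniform limit of such curves lies in $\mathcal S_\lambda$, because the balls are convex and depend continuously on the point. Compactness gives (i).

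(ii) If $\lambda=0$ or $\nabla V(x)=0$, then $\mathcal S_\lambda$ has one element and (i) applies. Assume otherwise.

Every point $f-z\in B_\lambda(f)$ equals $Af$ for a matrix

$$A=\mathrm{Id}-s\,e\otimes e,\qquad|e|=1,\quad0\le s\le1-\kappa_\lambda .$$

Indeed, for $z\neq0$ take $e=z/|z|$ and $s=|z|^2/(f\cdot z)$. Conversely, each such $Af$ lies in $B_\lambda(f)$. So $y$ solves $\dot y=-A(t)\nabla V(y)$ with $A(t)$ measurable and of this form.

The set of attainable curves is closed, by a diagonal argument. Approximating $A$ in $L^1$ and using Gronwall's lemma, we may assume that $A(t)=A_j=\mathrm{Id}-s_je_j\otimes e_j$ on the intervals $(t_{j-1},t_j)$ of a finite partition, with $s_j<1-\kappa_\lambda$.

Every curve $\tilde y\in\mathcal S_\lambda$ satisfies $|\dot{\tilde y}|\le|\nabla V(\tilde y)|$, hence $|\nabla V(\tilde y_t)|\ge e^{-Lt}|\nabla V(x)|>0$. So $V$ is strictly decreasing along it. Let $\mathcal B$ be an open ball containing all these curves. Define the disjoint layers

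$$O_j=\mathcal B\cap\{V(y_{t_j})<V<V(y_{t_{j-1}})\},$$

omitting the lower constraint in the last layer.

Choose smooth periodic functions $u_j$ with $0\le u_j$, $\max u_j<\lambda$ and $k=1-s_j$. This is possible by continuity: constants have $k=1$, while smoothings of a square wave of height close to $\lambda$ have $k$ close to $\kappa_\lambda$. Put

$$U(w)=c\sum_j\chi_j^c(w)\,u_j(e_j\cdot w/\varepsilon_c),\qquad w\in\mathbb R^d.$$

Here $\chi_j^c\in C_c^\infty(O_j)$ takes values in $[0,1]$ and equals $1$ on open sets that exhaust $O_j$ as $c\to0$. For small $c$ we have $U\in\mathcal U_\delta$.

Choose $\varepsilon_c$ small enough and apply Lemma 6.1 after rescaling, with $\psi$ linear. From any fixed time, and for as long as $X$ stays in a given compact subset of $O_j$, its increments equal those of $-\int A_j\nabla V(X)\,dt$ up to an error $O(\sqrt c)$ in $L^2$.

By (i), the laws of $X$ are tight, and every limit $X^*$ lies in $\mathcal S_\lambda$. Applying the previous observation on intervals with rational endpoints, we see that almost surely $\dot X^*=-A_j\nabla V(X^*)$ whenever $X^*\in O_j$. Since $V(X^*)$ is strictly decreasing, $X^*$ meets each interface at most once. Uniqueness for the differential equation, layer after layer, gives $X^*=y$. $\square$

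## Appendix

**Reduction to compact support.** Let $\chi_R$ be a radial cutoff, equal to $1$ on $B(x,R)$ and supported in $B(x,2R)$. Replace $V$ and $U$ by $(V-V(x))\chi_R$ and $U\chi_R$. For $R\ge F/L$, this multiplies the Hessian bound by at most a universal constant, and preserves $F$ and $0\le U\le\eta$.

The processes are unchanged until they leave $B(x,R)$, and the original ones do not explode. So the laws converge in total variation as $R\to\infty$. The second-moment bound of Lemma 4.1(a) passes to the limit by Fatou's lemma, and it ensures that the means converge.

**Regular densities.** Let $\Phi=V+U\in C_c^\infty$ and $Q=\frac14|\nabla\Phi|^2-\frac12\Delta\Phi$. By the Girsanov and Feynman–Kac formulas, the density of $\delta_xP_t^U$ is

$$\gamma_t(y-x)\,e^{(\Phi(x)-\Phi(y))/2}\;\mathbb E\exp\Big(-\int_0^tQ(\mathsf b_s)\,ds\Big),$$

where $\mathsf b$ is the bridge of $\sqrt2W$ from $x$ to $y$. The bridge is affine in $y$, so this density is regular, and its ratio to $\gamma_t(\cdot-x)$ stays bounded above and below as $t\to0$. Starting from $\gamma_s(\cdot-x)e^\phi$, the same formula holds with a bridge of length $s+t$ and an additional factor, smooth and bounded above and below, evaluated at time $s$. Hence regularity is preserved.

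For the density $p$ of Lemma 5.1, Jensen's inequality gives

$$\exp\big(\tfrac12\mathbb E[|N|^2\mid Y_t=y]\big)\le\frac{(4\pi\tau)^{-d/2}}{p_t(y)}\le e^{C''(1+|y|^2)},$$

with $C''$ depending on the data. So $\log p$, $\nabla\log p$, $\nabla^2\log p$ and $\partial_t\log p$ grow at most polynomially. These facts justify the differentiations and integrations by parts above.

**Standard inequalities.** The following hold when $\nabla^2V\ge-L$. The local Poincaré inequalities [16, Section 4.7] read

$$2te^{-2Lt}|\nabla P_tf|^2\le P_tf^2-(P_tf)^2\le2te^{2Lt}P_t|\nabla f|^2. \tag{A.1}$$

The gradient bound $|\nabla P_tf|\le e^{Lt}P_t|\nabla f|$ of [16] and reversibility give

$$I(\mu P_t)\le e^{2Lt}I(\mu). \tag{A.2}$$

For $\mathcal F(\mu)=\int\mu(\log\mu+V)$, displacement semiconvexity gives the HWI inequality [17, 18]

$$\mathcal F(\mu)-\mathcal F(\mu')\le W_2(\mu,\mu')\sqrt{I(\mu)}+\tfrac L2W_2(\mu,\mu')^2. \tag{A.3}$$
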